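# Steiner Points, Tours and the Six-Fifths Conjecture for the 2-Edge Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-edge connected subgraph problem (2EC) asks for a cheapest 2-edge connected spanning multigraph. Alexander, Boyd and Elliott-Magwood conjectured that its linear programming relaxation has integrality gap 6/5. Their conjecture predicts that in any metric, extra (Steiner) points lower the optimal cost by a factor of at most 6/5. The best bound we know of for this factor is 4/3, which goes back to Monma, Munson and Pulleyblank in 1990.

We prove the prediction, and show that 6/5 is the exact worst-case factor. The proof gives a randomized algorithm with expected polynomial running time. It also shows that the integrality gap is exactly 6/5 on metrics induced by subsets of vertices of series-parallel graphs. We then show that in every metric, an optimal tour costs at most two thirds of the combined cost of an optimal 2EC solution and a minimum spanning tree. Hence the six-fifths conjecture, if true, would bound the integrality gap of the metric Travelling Salesman Problem by 22/15. The conjecture itself remains open.

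## 1 Introduction

Let $R$ be a finite set of at least two points with metric costs $c$. We allow distinct points to be at distance zero. The problem 2EC is to find a cheapest 2-edge connected multigraph with vertex set $R$, and we write $2EC(R)$ for its optimal value. For $|R|\ge3$ this is also the cost of a cheapest simple 2-vertex connected graph on $R$ [1, 18]. The linear programming relaxation is

$$LP(R)=\min\{cx:\ x(\delta(S))\ge 2\text{ for all }\emptyset\subset S\subset R,\ x\ge0\}.$$

The integrality gap $\alpha_{2EC}$ is the supremum of $2EC(R)/LP(R)$ over all instances with $c\neq0$.

Let $TSP(R)$ and $MST(R)$ be the costs of an optimal tour and of a minimum spanning tree. For metric costs, $LP(R)$ equals the value of the subtour relaxation of the Travelling Salesman Problem [8], and it is well known that $MST(R)\le LP(R)$. The gap $\alpha_{TSP}$ is the supremum of $TSP(R)/LP(R)$. Every tour is 2-edge connected, so $\alpha_{2EC}\le\alpha_{TSP}$. The first conjecture below was made in [1] after an exact computation of the gap for small instances. The second is classical.

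**Conjecture 1** *$\alpha_{2EC}=6/5$.*

**Conjecture 2** *$\alpha_{TSP}=4/3$.*

Both values are known to be lower bounds. Karlin, Klein and Oveis Gharan [14] proved the upper bound $3/2-\varepsilon$ for both gaps, and $\varepsilon$ was raised to about $10^{-34}$ in [10]. For 2EC, the bound 4/3 holds when the relaxation has a half-integer optimum [5, 3]. Boyd and Legault [4] proved the bound 6/5 when it has a *half-triangle* optimum, in which the edges of value 1/2 form disjoint triangles joined by paths of edges of value 1.

In this paper we ask what Conjecture 1 says about optimal networks, and what it says about tours.

Suppose that the metric is defined on a larger set $W\supseteq R$. Call the points of $R$ *terminals* and the others *Steiner points*. The values $TSP$ and $LP$ cannot increase when points are removed [20], but $2EC$ can. Monma, Munson and Pulleyblank [18] proved that $TSP(W)\le\frac43\,2EC(W)$, which gives $2EC(R)\le\frac43\,2EC(W)$. The worst ratio between $2EC(R)$ and $2EC(W)$, the Steiner ratio for two-connected networks, has since been studied in particular metrics and for higher connectivity (see [13]). We know of no improvement on 4/3 for arbitrary metrics.

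Since $LP(R)\le LP(W)\le 2EC(W)$, Conjecture 1 predicts the factor 6/5. Our main theorem proves this unconditionally.

**Theorem 3** *For all metric costs on $W$ and all $R\subseteq W$ with $|R|\ge2$,*

$$2EC(R)\le\tfrac65\,2EC(W),$$

*and no smaller constant is valid. Given a 2-edge connected multigraph $K$ on $W$, a randomized algorithm finds, in expected polynomial time, a 2-edge connected multigraph on $R$ of expected cost at most $\frac65c(K)$.*

Thus the constants in Conjectures 1 and 2 are the exact worst-case prices of turning a Steiner network into a spanning network and into a tour, respectively.

The lower bound comes from the following family, modelled on the one in [1]. For $k\ge2$, the graph $K^{(k)}$ has terminals $a_1,\dots,a_k$ and Steiner points $z_i,z_i'$ for $1\le i\le k$. Its $i$th *gadget* consists of the *ring edges* $a_iz_i$ and $z_i'a_{i+1}$ (indices modulo $k$), and two internally disjoint paths of four edges from $z_i$ to $z_i'$. The inner vertices of these paths are terminals. All edges have length 1, and $c$ is the shortest-path metric. This network costs $10k$, and we will see that $2EC(R)\ge12k-2$.

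Theorem 3 settles Conjecture 1 for a class of metrics, with no assumption on the form of the optimal fractional solution.

**Corollary 4** *We have $2EC(R)\le\frac65LP(R)$ whenever $c$ extends to a metric on some $W\supseteq R$ with $2EC(W)\le LP(R)$. This is the case if $R$ is any subset of the vertices of a connected series-parallel graph with nonnegative edge lengths and $c$ is the shortest-path distance. On the latter class the integrality gap is exactly $6/5$.*

One motivation given in [1] for studying $\alpha_{2EC}$ is that a bound on it would be evidence for Conjecture 2. Our second theorem turns such evidence into an implication.

**Theorem 5** *For all metric costs on $R$ with $|R|\ge3$,*

$$TSP(R)\le\tfrac23\big(2EC(R)+MST(R)\big).$$

*Given a 2-edge connected multigraph $H$ on $R$, a tour of cost at most $\frac23(c(H)+MST(R))$ can be found in polynomial time. The inequality is asymptotically tight for every value of $2EC(R)/MST(R)$ in $[1,2]$.*

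**Corollary 6** *We have $\alpha_{2EC}\le\alpha_{TSP}\le\frac23(1+\alpha_{2EC})$. In particular, Conjecture 1 implies $\alpha_{TSP}\le22/15$. Moreover, a $\rho$-approximation algorithm for 2EC yields a $\frac23(1+\rho)$-approximation algorithm for the metric Travelling Salesman Problem.*

The closest earlier work to Theorem 3 is that of Boyd and Legault [4]. Their half-triangle theorem corresponds to networks in which no two Steiner points are adjacent. We use their cover of cubic graphs (Lemma 9) and their idea of doubling edges across 2-edge cuts. The new difficulty is that Steiner points may form arbitrarily large trees, through which a parity correction has to be passed. We show that the probability of a correction does not accumulate along these trees.

The proof in [4] is not polynomial, and we add a way to sample from such a cover efficiently. For comparison, Haddadan and Newman [11] give explicit polynomial-size decompositions with 7/8 in place of 4/5, and the factor $6/5+1/120$ for half-triangle solutions. Legault [15] obtains 7/9 without a polynomial algorithm.

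Theorem 5 strengthens the 4/3 inequality of [18]. For unweighted graphs, the relation $\frac23(1+\rho)$ was observed by Sebő and Vygen [19], building on Mömke and Svensson [17]. The random perfect matching in our proof comes from this line of work. What we add is the passage to arbitrary costs.

In Section 2 we describe the structure of Steiner networks. In Section 3 we choose random edge multiplicities on them. Section 4 contains the proofs of the results above.

## 2 Reformulating the Steiner Problem

Graphs may have parallel edges. We regard a single vertex as 2-edge connected. A cut is *proper* if both of its shores have at least two vertices.

Call a loopless 2-edge connected graph $K$ *reduced* if

- every terminal has degree two,
- every other vertex has degree three, and
- every edge lies in a 2-edge cut.

The vertices of degree three are its *Steiner vertices*. Several vertices of $K$ may be located at the same point of $W$, but each point of $R$ is represented by exactly one terminal.

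**Lemma 7** *Every 2-edge connected multigraph on $W$ can be transformed in polynomial time into a reduced graph of no greater cost.*

**Proof** Replace each vertex $v$ by a cycle of zero-cost edges, with one vertex for each edge at $v$. If $v\in R$, put one further vertex on the cycle, and let it be the terminal. The result is 2-edge connected and has the required degrees.

Suppose an edge $e$ lies in no 2-edge cut. Then both its ends have degree three, and deleting $e$ preserves 2-edge connectivity. Delete it and suppress its two ends, one after the other. By the triangle inequality the cost does not increase.

No loop arises. Indeed, suppose a non-terminal of degree two had both its edges going to one vertex $w$. A third edge at $w$ would be a bridge, so the graph would have just two vertices. This contradicts $|R|\ge2$.

Repeat until the graph is reduced. □

We now give a recursive description of reduced graphs. A *strand* with ends $s,t$ is a sequence

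$$e_0,\ B_1,\ e_1,\ \dots,\ B_m,\ e_m\qquad(m\ge1),$$

where the *beads* $B_i$ are disjoint graphs not containing $s$ or $t$. The edge $e_0$ joins $s$ to $B_1$, the edge $e_i$ joins $B_i$ to $B_{i+1}$ for $0<i<m$, and $e_m$ joins $B_m$ to $t$. These edges are the *links* of the strand, and $e_0,e_m$ are its *end links*.

Each bead $B_i$ is either a single terminal or is built from a 3-edge connected cubic graph $G$, its *frame*, with a distinguished edge $f=pq$. In the second case we delete $f$, replace every other edge $g$ of $G$ by a strand $S_g$ with the same ends as $g$, and attach $e_{i-1}$ at $p$ and $e_i$ at $q$.

**Lemma 8** *If $K$ is reduced and $r$ is a terminal, then $K$ is a strand with both ends at $r$. This description can be found in polynomial time.*

**Proof** We use induction on the number of vertices. By Menger's theorem, an edge lies in a 2-edge cut exactly when its ends are not joined by three edge-disjoint paths.

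Since $K$ is 2-edge connected and $r$ has degree two, $K-r$ is connected and each of its bridges separates the two neighbours of $r$. So $K-r$ is a chain of 2-edge connected components $B_1,\dots,B_m$ joined by bridges. These bridges and the two edges at $r$ are the links. A component consisting of one vertex has degree two in $K$, so it is a terminal.

Consider a larger component $B$, and let $p,q$ be the vertices where its two links are attached. Every vertex of $B$ has at least two edges inside $B$, so $p\ne q$. Add an edge $f=pq$ to obtain $B^+$. Let $Z$ consist of $p$ and the vertices joined to $p$ by three edge-disjoint paths in $B^+$. Then $q\in Z$, all vertices of $Z$ have degree three, and no 2-edge cut of $B^+$ separates two of them.

Every vertex of $B^+$ outside $Z$ lies in a set $A$ disjoint from $Z$ with $|\delta(A)|=2$. Consider the maximal such sets. If two of them intersected, submodularity would give $|\delta(A\cup A')|\le2$. The same would hold if they were disjoint and adjacent. So they partition $V(B)\setminus Z$, and both edges leaving each of them go to $Z$. These two edges have distinct ends in $Z$, since otherwise $B^+$ would have a bridge.

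Replace each such set, together with its two boundary edges, by one edge. This gives a cubic graph $G$ on $Z$. It is 3-edge connected, because edge-disjoint paths between vertices of $Z$ in $B^+$ give edge-disjoint paths in $G$.

Every edge $g\ne f$ of $G$ arises from one of the sets $A$. Otherwise $g$ would be an edge of $K$ with both ends in $Z$. Its ends would be joined by three edge-disjoint paths in $B^+$, and hence in $K$, since $f$ can be replaced by a path through $r$. This is impossible in a reduced graph.

Finally, for each set $A$, contract $V(K)\setminus A$ to a new terminal $r'$. The resulting graph is smaller than $K$ and is 2-edge connected. Its two edges at $r'$ form a cut. Suppose the ends of an edge inside $A$ were joined in it by three edge-disjoint paths. At most one of them uses $r'$, and that one can be rerouted through $K-A$, which is connected because it is a shore of a 2-edge cut. This would give three such paths in $K$, a contradiction.

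So the contracted graph is reduced, and by induction it is a strand with both ends at $r'$. This is the strand $S_g$. Every step above can be carried out by maximum flow computations. □

We call the strand of Lemma 8 the *root strand*. Each edge of $K$ is a link of exactly one strand, and each Steiner vertex belongs to exactly one frame.

Let $v$ be a vertex of a frame $G$. For each edge $g\neq f$ of $G$ at $v$, the end link of $S_g$ at $v$ is a *lower link* of $v$. If $v$ is an end of $f$, its third edge is a link of the strand containing the bead, and we call it the *upper link* of $v$. Thus $v$ has either three lower links, or two lower links and an upper link. An edge is a lower link of at most one vertex, and only end links can be lower links.

## 3 Choosing the Multiplicities

The existence statement in the next lemma is Lemma 2.2 of Boyd and Legault [4], and we use their two reductions. We modify the second one so that the probabilities come out exact without any knowledge of joint probabilities. This is what makes efficient sampling possible.

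**Lemma 9** *For every 3-edge connected cubic graph $G=(V,E)$ there is a distribution $\mu_G$ on sets $D\subseteq E$ such that $(V,E\setminus D)$ is 2-edge connected and $\Pr[e\in D]=1/5$ for every $e\in E$. One can sample from $\mu_G$ in expected polynomial time.*

**Proof** Under any such distribution, $D$ contains at most one edge of a 3-edge cut $C$. Hence

$$D\cap C\text{ is each single edge of }C\text{ with probability }\tfrac15,\text{ and is empty with probability }\tfrac25.\tag{1}$$

If $|V|=2$, then (1) defines $\mu_G$. Otherwise $G$ is simple, and we proceed recursively.

*Case 1: $G$ has a proper 3-edge cut $C=\delta(S)$, where $|S|\le|V|/2$.* Let $G_1$ be obtained by contracting $S$, and $G_2$ by contracting $V\setminus S$. Draw $D_1$ from $\mu_{G_1}$. Draw $D_2$ from $\mu_{G_2}$ repeatedly until $D_2\cap C=D_1\cap C$, and return $D=D_1\cup D_2$.

By (1), the accepted $D_2$ has distribution $\mu_{G_2}$, so all probabilities are $1/5$. There are four possible patterns on $C$, so the expected number of draws from $\mu_{G_2}$ is four.

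A vertex of degree at most three in a 2-edge connected graph is not a cut vertex. Hence both shores of $C$ induce connected subgraphs of $G-D$. A bridge of $G-D$ would remain a bridge after contracting a shore that does not contain it. So $G-D$ is 2-edge connected.

*Case 2: $G$ has no proper 3-edge cut.* Choose an edge $uv$ uniformly at random. Let $a,b$ be the other neighbours of $u$, and let $a',b'$ be those of $v$. Delete $u$ and $v$, and add new edges $ab$ and $a'b'$, obtaining $G'$.

The graph $G'$ is 3-edge connected. To see this, extend a cut of size at most two by placing $u$ with $a$ and $v$ with $a'$. This gives either a cut of size at most two in $G$ or a proper 3-edge cut, and both are excluded.

Draw $D'$ from $\mu_{G'}$. Keep the old edges outside $D'$, and decide on the five edges at $u$ and $v$ as follows.

- If $ab\notin D'$, keep both $au$ and $bu$. If $ab\in D'$, keep both with probability $1/2$, and keep only $au$, or only $bu$, with probability $1/4$ each. Treat $a'b'$ and $v$ in the same way.
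- If neither new edge is in $D'$, omit $uv$. If both are, keep $uv$. If exactly one is, keep $uv$ just when the previous rule kept only one edge at the corresponding vertex.

The kept edges form a graph obtained from $G'-D'$ by subdividing edges and adding ears, so it is 2-edge connected. Let $D$ consist of the omitted edges. Given the choice of $uv$, that edge is kept with probability

$$\tfrac12\big(\Pr[ab\in D']+\Pr[a'b'\in D']\big)=\tfrac15.$$

Each of its four adjacent edges is omitted with probability $1/20$, and every other edge with probability $1/5$. Averaging over $uv$ gives, for every $e$,

$$\Pr[e\in D]=\frac1{|E|}\Big(\frac45+4\cdot\frac1{20}+\frac{|E|-5}5\Big)=\frac15.$$

It remains to bound the running time. Put $h=|V|-2$, and let $T(h)$ be the worst expected time. Choose constants $d\ge5$ and $M$ so that, for $h\ge2$, the expected work outside the recursive calls, together with any call on two vertices, is at most $M(h/2)^{d-1}$. We claim that $T(h)\le Mh^d$ for $h\ge2$.

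In Case 1 the two sizes satisfy $h_1+h_2=h$ and $h_1\ge h_2\ge2$. By Wald's identity the recursive calls take expected time at most $T(h_1)+4T(h_2)$. The claim follows from

$$h^d\ge h_1^d+d\,h_1^{d-1}h_2\ge h_1^d+4h_2^d+(h/2)^{d-1}.$$

In Case 2 it follows from $h^d-(h-2)^d\ge h^{d-1}$. □

Let $K$ be reduced. We assign a random multiplicity $y_e\in\{0,1,2\}$ to each edge, working from the root strand downwards. Each strand is declared *intact* or *broken*, and its links then receive *initial multiplicities*:

- In an intact strand, every link gets 1.
- In a broken strand, one of the two end links, chosen by a fair coin, gets 0. Every other link gets 2.

The root strand is broken with probability $1/5$. Once the multiplicities of the links of a strand $S$ are final, we process each of its beads that has a frame $G$, with distinguished edge $f$, as follows.

1. Using fresh randomness, draw $D$ from $\mu_G$, conditioned on $f\in D$ if $S$ is broken and on $f\notin D$ if $S$ is intact.
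2. For each $g\ne f$, declare $S_g$ broken if $g\in D$ and intact otherwise. Give its links their initial multiplicities.
3. At each vertex $v$ of $G$ whose degree is now odd, choose uniformly one of its lower links of multiplicity 1, and *raise* it to 2.

The links of the strands $S_g$ are now final, and we continue with their beads.

Step 3 is always possible, because $v$ has at least two lower links and $D$ contains at most one edge at $v$. Raising a link changes the degree of no other vertex that has already been processed or that lies in the same frame. Hence every Steiner vertex ends with even degree.

By induction from the root, every strand is broken with probability exactly $1/5$, and the unconditional distribution of each set $D$ is $\mu_G$.

**Lemma 10** *The multigraph on $V(K)$ given by $y$ is 2-edge connected.*

**Proof** It suffices to consider the initial multiplicities. For a strand $S$, let $Y(S)$ be the multigraph they define on all vertices of $S$, with the ends $s,t$ regarded as distinct. We prove two statements by induction.

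(i) If $S$ is intact, then $Y(S)$ is connected and each of its bridges separates $s$ from $t$.

(ii) If $S$ is broken, then $Y(S)$ becomes 2-edge connected when $s$ and $t$ are identified.

A 2-edge connected graph remains so if an edge $st$ is replaced by a graph as in (i). It also remains so if a graph as in (ii) is attached at two of its vertices.

Consider a bead of $S$ with frame $G$, and start from the 2-edge connected graph $G-D$. Replace each of its edges $g\ne f$ by $Y(S_g)$, and attach $Y(S_g)$ for each $g\in D\setminus\{f\}$. By induction the result is 2-edge connected.

If $S$ is broken, then $f\in D$, so the bead itself is 2-edge connected. The beads are joined to one another and to one end of $S$ by doubled links, which gives (ii).

If $S$ is intact, the bead is 2-edge connected together with $f=pq$. So the bead is connected and each of its bridges separates $p$ from $q$. Joining the beads in series gives (i).

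For the root strand both ends are $r$, and either statement proves the lemma. □

The next lemma is the central step. Raising an upper link changes the parity at the vertex below it, so one might expect corrections to accumulate from level to level. In fact they have no effect on the probability of the next correction.

**Lemma 11** *Every lower link is raised with probability at most $1/5$. Consequently $\mathbf E[y_e]\le6/5$ for every edge $e$ of $K$.*

**Proof** Let $v$ be a vertex of the frame $G$ of a bead in a strand $S$. A lower link of $v$ has odd initial multiplicity exactly when the corresponding edge of $G$ is not in $D$.

Suppose first that $v$ has three lower links. Its degree is odd exactly when $D$ contains no edge at $v$, which by (1) has probability $2/5$. So each lower link is raised with probability $2/15$.

Now suppose that $v$ has an upper link $e$ and lower links $\ell_1,\ell_2$, corresponding to edges $g_1,g_2$ of $G$. If $S$ is broken, then $y_e$ is even and $g_1,g_2\notin D$. The degree of $v$ is then even, and nothing is raised.

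Condition therefore on $S$ being intact, and on all choices made before $D$ is drawn. These choices fix $y_e\in\{1,2\}$. By (1), the set $D\cap\{g_1,g_2\}$ equals $\{g_1\}$, $\{g_2\}$ or $\emptyset$ with conditional probabilities $1/4$, $1/4$ and $1/2$.

- If $y_e=1$, the degree of $v$ is odd exactly when $D\cap\{g_1,g_2\}=\emptyset$. So $\ell_1$ is raised with probability $\frac12\cdot\frac12=\frac14$.
- If $y_e=2$, the degree is odd exactly when one of $g_1,g_2$ is in $D$. Now $\ell_1$ is raised just when $g_2\in D$, which again has probability $\frac14$.

Hence $\ell_1$ is raised with probability $\frac45\cdot\frac14=\frac15$, and the same holds for $\ell_2$.

A link that is not an end link is never raised, and has expected multiplicity $\frac45+\frac15\cdot2=\frac65$. An end link has expected initial multiplicity $\frac45+\frac15(\frac12\cdot0+\frac12\cdot2)=1$, and raising adds at most $\frac15$. □

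## 4 Results

We use Lovász's splitting-off theorem [16] in the following form. If $v$ has even degree in a 2-edge connected multigraph on at least three vertices, then the edges at $v$ can be paired so that deleting $v$ and replacing each pair $uv,vw$ by $uw$ leaves a 2-edge connected multigraph. Such a pairing can be found in polynomial time [7].

**Proof of Theorem 3** By Lemma 7 we may assume that $K$ is reduced. Construct $y$ as in Section 3. The multigraph it defines is 2-edge connected by Lemma 10, and has expected cost at most $\frac65c(K)$ by Lemma 11.

Every Steiner vertex has even degree. Split these vertices off one at a time, discarding loops. This preserves the parities of the other degrees and does not increase the cost. We are left with a 2-edge connected multigraph on $R$.

The conditioning in Step 1 is done by repeated sampling, which takes two draws per frame on average. By Lemmas 8 and 9 the expected running time is polynomial.

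For the lower bound, consider $K^{(k)}$. Take any 2-edge connected multigraph on its terminals, and route each edge along a shortest path. Let $y_e$ count the paths that use $e$. The cost is $\sum_e y_e$, the degree of $y$ is even at every Steiner point, and $y(\delta(S))\ge2$ for every cut that separates two terminals.

Any two ring edges form such a cut. So at most one ring edge has $y_e=0$, and in that case all the others have $y_e\ge2$. In the same way, each path of four edges carries a total of at least 4, and at least 6 if one of its edges has $y_e=0$.

Consider a gadget whose two ring edges are used. If one of its other edges is unused, the gadget carries at least $2+4+6=12$. If all ten edges are used, then $z_i$ and $z_i'$ each have degree at least 4, and the gadget carries at least $4+4+4=12$. A gadget with an unused ring edge carries at least 10, and there is at most one such gadget. Therefore

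$$\frac{2EC(R)}{2EC(W)}\ge\frac{12k-2}{10k},$$

which tends to $6/5$. □

For the corollary we need a theorem of Baïou and Mahjoub [2]. Let $G$ be series-parallel, with parallel edges allowed, and let $R\subseteq V(G)$. Then the convex hull of the edge sets containing two edge-disjoint paths between every two vertices of $R$ is given by $0\le y\le1$ and by $y(\delta(S))\ge2$ for all cuts separating two vertices of $R$.

**Proof of Corollary 4** The first statement is immediate from Theorem 3.

Now let $c$ come from a series-parallel graph $G$. Route an optimal solution of the relaxation on $R$ along shortest paths of $G$. This gives a vector of total length $LP(R)$ with value at least 2 on every cut that separates terminals. Truncate its entries at 2, replace every edge by two parallel copies, and divide its value equally between them.

The new graph is still series-parallel. By [2], it has an edge set of length at most $LP(R)$ with two edge-disjoint paths between every two terminals. All terminals lie in one 2-edge connected component of this edge set. The vertex set $W$ of that component satisfies $2EC(W)\le LP(R)$.

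Finally, $K^{(k)}$ is series-parallel, and for it $LP(R)\le2EC(W)\le10k$. So the gap on this class is exactly $6/5$. □

Half-triangle solutions also fit this framework. Let $x$ be one. Replace each triangle $uvw$ by a new Steiner point, joined to $u$ by an edge of length $(c_{uv}+c_{uw}-c_{vw})/2$, and similarly to $v$ and $w$. Distances within $R$ do not change. The new edges and the edges of value 1 form a 2-edge connected network of cost $cx$. Thus Theorem 3 recovers the half-triangle bound of [4], now with an algorithm that runs in expected polynomial time.

We turn to tours.

**Proof of Theorem 5** Replace each vertex of $H$ by a cycle with one vertex for each incident edge. The result is cubic and 2-edge connected. By Edmonds' theorem [6], the vector with all entries $1/3$ is a convex combination of its perfect matchings. Choose a matching from this combination, take its complement, and contract the added cycles. We obtain a random $F\subseteq E(H)$ in which all degrees are even and

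$$\Pr[e\in F]=\tfrac23\qquad\text{for every }e\in E(H).$$

Let $T_F$ be a cheapest set of edges of the complete graph on $R$ such that $F\cup T_F$ is connected and spanning. Then $F$ together with two copies of $T_F$ is connected and Eulerian. It can be shortcut to a tour of cost at most $c(F)+2c(T_F)$.

Write $\kappa(A)$ for the number of components of $(R,A)$, and let $E_t$ be the set of all pairs at distance at most $t$. Kruskal's algorithm gives

$$MST(R)=\int_0^\infty\big(\kappa(E_t)-1\big)\,dt,\qquad c(T_F)=\int_0^\infty\big(\kappa(E_t\cup F)-1\big)\,dt.$$

Fix $t$. Since $H$ is connected, it contains a set $A_t$ of $\kappa(E_t)-1$ edges such that $E_t\cup A_t$ is connected. Choose $A_t$ independently of $F$. Then $\kappa(E_t\cup F)-1\le|A_t\setminus F|$, and the right side has expectation $\frac13(\kappa(E_t)-1)$.

Integrating gives $\mathbf E[c(T_F)]\le\frac13MST(R)$. Hence

$$\mathbf E\big[c(F)+2c(T_F)\big]\le\tfrac23c(H)+\tfrac23MST(R).$$

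The convex combination can be computed in polynomial time and has polynomially many terms [9]. We try all of them and keep the best tour.

For tightness, join two vertices by three internally disjoint paths of $N\ge2$ unit edges, and add a pendant edge of length $L$. Let $R$ be the whole vertex set, with the shortest-path metric. Then $MST(R)=3N-2+L$ and $2EC(R)\le3N+2L$.

In a closed walk through all vertices, the multiplicities along each of the three paths have a common parity. At least one path has even parity, and it costs at least $2N-2$. The other two cost at least $N$ each, so $TSP(R)\ge4N-2+2L$.

The two sides of the inequality therefore differ by at most $2/3$. The inequality itself then gives $2EC(R)\ge3N-1+2L$. Letting $N$ grow and varying $L/N$, we obtain every limiting value of $2EC(R)/MST(R)$ in $[1,2]$. □

**Proof of Corollary 6** Substituting $2EC(R)\le\alpha_{2EC}LP(R)$ and $MST(R)\le LP(R)$ in Theorem 5 gives the bound on $\alpha_{TSP}$. For $\alpha_{2EC}=6/5$ it equals $22/15$. If $H$ is the output of a $\rho$-approximation algorithm, then $c(H)\le\rho\,TSP(R)$ and $MST(R)\le TSP(R)$, which gives the last statement. □

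In particular, any bound on $\alpha_{2EC}$ below $5/4$ would improve the factor $3/2$ for the Travelling Salesman Problem by two thirds of the difference. The same holds for approximation factors. For the unweighted version of 2EC, a factor below $5/4$ is already known [12].

Our results do not improve the unconditional upper bound on $\alpha_{2EC}$ for general metrics, but they suggest a next step. Conjecture 1 implies that every $k$-edge connected network $K$ on $W\supseteq R$ satisfies $2EC(R)\le\frac{12}{5k}c(K)$. Theorem 3 is the case $k=2$. The following case is known when $R=W$ [4], and we leave it open in general.

**Conjecture 12** *For metric costs, every 3-edge connected multigraph $K$ on $W\supseteq R$ satisfies $2EC(R)\le\frac45c(K)$.*

## References

[1] A. Alexander, S. Boyd, P. Elliott-Magwood, *On the integrality gap of the 2-edge connected subgraph problem*, Technical Report TR-2006-04, University of Ottawa, 2006.

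[2] M. Baïou, A. R. Mahjoub, *Steiner 2-edge connected subgraph polytopes on series-parallel graphs*, SIAM J. Discrete Math. 10 (1997), 505-514.

[3] S. Boyd, J. Cheriyan, R. Cummings, L. Grout, S. Ibrahimpur, Z. Szigeti, L. Wang, *A 4/3-approximation algorithm for the minimum 2-edge connected multisubgraph problem in the half-integral case*, arXiv:2008.03327.

[4] S. Boyd, P. Legault, *Toward a 6/5 bound for the minimum cost 2-edge connected spanning subgraph problem*, arXiv:1512.08070.

[5] R. Carr, R. Ravi, *A new bound for the 2-edge connected subgraph problem*, IPCO 1998, 112-125.

[6] J. Edmonds, *Maximum matching and a polyhedron with 0,1-vertices*, J. Res. Nat. Bur. Standards 69B (1965), 125-130.

[7] A. Frank, *Augmenting graphs to meet edge-connectivity requirements*, SIAM J. Discrete Math. 5 (1992), 25-53.

[8] M. X. Goemans, D. J. Bertsimas, *Survivable networks, linear programming relaxations and the parsimonious property*, Math. Programming 60 (1993), 145-166.

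[9] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] L. Gurvits, N. Klein, J. Leake, *From trees to polynomials and back again: new capacity bounds with applications to TSP*, ICALP 2024.

[11] A. Haddadan, A. Newman, *Efficient constructions of convex combinations for 2-edge-connected subgraphs on fundamental classes*, arXiv:1811.09906.

[12] F. Hommelsheim, A. Lindermayr, Z. Liu, *A better-than-5/4-approximation for two-edge connectivity*, arXiv:2509.19655.

[13] D. F. Hsu, X.-D. Hu, G.-H. Lin, *On minimum-weight k-edge connected Steiner networks on metric spaces*, Graphs Combin. 16 (2000), 275-284.

[14] A. Karlin, N. Klein, S. Oveis Gharan, *A (slightly) improved bound on the integrality gap of the subtour LP for TSP*, arXiv:2105.10043.

[15] P. Legault, *An upper bound of 7n/6 for the minimum size 2EC on cubic 3-edge connected graphs*, arXiv:1706.01609.

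[16] L. Lovász, *Combinatorial Problems and Exercises*, North-Holland, 1979, Problem 6.53.

[17] T. Mömke, O. Svensson, *Approximating graphic TSP by matchings*, arXiv:1104.3090.

[18] C. L. Monma, B. S. Munson, W. R. Pulleyblank, *Minimum-weight two-connected spanning networks*, Math. Programming 46 (1990), 153-171.

[19] A. Sebő, J. Vygen, *Shorter tours by nicer ears*, Combinatorica 34 (2014), 597-629.

[20] D. B. Shmoys, D. P. Williamson, *Analyzing the Held-Karp TSP bound: a monotonicity property with application*, Inform. Process. Lett. 35 (1990), 281-285.
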